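# Universal Pareto Optimization for Subset Selection with Dynamic Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection with cost constraints asks for a subset that maximizes a monotone objective $f$ while a monotone cost stays within a budget. Existing Pareto optimization algorithms can follow a changing budget. However, they are tied to one cost function, and for nonlinear costs they compete only with the optimum of a reduced budget. We show that one population can serve all cost functions at once, provided it is known which items are cheaper than which. Given a ranking of the $n$ items, our deterministic algorithm UPOMC uses $nK^{O(\epsilon^{-3})}$ evaluations of $f$, where $K$ bounds the subset size, and never evaluates the cost. For every budget and every cost function consistent with the ranking, its population contains a feasible $(1-e^{-\alpha_f}-\epsilon)$-approximation of the true optimum, where $\alpha_f$ is the diminishing-returns submodularity ratio. We also determine how far this extends. With $w$ rankings of disjoint groups of items, $n^{\Theta(w)}$ evaluations are necessary and sufficient. With overlapping rankings, or with the ratio $\gamma_f$ of Das and Kempe in place of $\alpha_f$, the complexity is $n^{\Theta(\log n)}$.

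## 1 Introduction

We study the problem

$$\arg\max\nolimits_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

in which the objective $f$ and the cost $c$ are monotone set functions on $n$ items, and neither has to be submodular. Its applications include influence maximization [Kempe *et al.*, 2003] and sensor placement [Krause *et al.*, 2008].

Pareto optimization keeps a population of trade-offs between $f$ and $c$, and so suits problems whose constraint changes. Roostapour *et al.* [2019] and Bian *et al.* [2021] analyzed it for a changing budget. The latter's algorithm FPOMC maintains the ratio $(\alpha_f/2)(1-e^{-\alpha_f})$ in polynomial time, where $\alpha_f$ measures how close $f$ is to being submodular.

These results have two limitations. First, only the number $B$ may change. A new tariff, a volume discount or the loss of a machine changes the function $c$ itself, and the old population then has no guarantee. Second, a nonlinear cost is paid for by weakening the benchmark. If $c$ has curvature one, the benchmark budget is at most $B/K_B$, where $K_B$ is the largest size of a feasible subset.

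Many such changes preserve the *order* of the items: a short job remains cheaper than a long one, whichever machines are available. We ask whether this ordinal information is enough. Is there a small population that contains a good feasible solution for *every* cost function consistent with a few given rankings of the items? We call such a population universal.

Table 1 gives the answer. Each entry is both the number of evaluations needed to build a universal population and its worst-case size.

| Approximation ratio | Disjoint rankings | Overlapping rankings ($w\ge2$) |
|---|---|---|
| $1-e^{-\alpha_f}-\epsilon$ | $n^{\Theta(w)}$ | $n^{\Theta(\log n)}$ |
| $1-e^{-\gamma_f}-\epsilon$ | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |

Table 1: Complexity for a fixed number $w$ of rankings and a fixed $\epsilon\le1/2$. The lower bounds hold for every constant ratio, and already for a single static cost function.

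Our main algorithm, UPOMC, gives the polynomial entry (Theorem 2). It competes with the true optimum and needs no bound on the curvature or submodularity of $c$. After a change of $c$ and $B$, it needs no further evaluation of $f$ (Theorem 4). Its ratio is optimal, since no polynomial algorithm reaches $1-e^{-\alpha_f}$ (Theorem 5).

A second algorithm, QPOMC, gives the other entries (Theorem 3), and Theorem 6 matches its running time. That theorem also separates the two submodularity ratios used in this area. With one ranking, every constant $\alpha_f>0$ permits a constant approximation in polynomial time, whereas $\gamma_f=1-o(1)$ does not.

## 2 Subset Selection with Dynamic Cost Functions

All objectives and costs are monotone and vanish on $\emptyset$. We write $f(A\mid X)=f(A\cup X)-f(X)$ and identify $v$ with $\{v\}$. Running time means the number of evaluations, $\log$ is to base 2, and $0<\epsilon<1$.

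The ratio $\alpha_f$ [Zhang and Vorobeychik, 2016] is the largest $\alpha\le1$ such that $f(v\mid X)\ge\alpha f(v\mid Y)$ for all $v$ and all $X\subseteq Y$. Adding items one at a time gives

$$f(A\mid X)\ge\alpha_f\,f(A\mid Y)\qquad\text{for all }A\text{ and all }X\subseteq Y. \tag{2}$$

The ratio $\gamma_f$ [Das and Kempe, 2018] is the largest $\gamma\le 1$ such that $\sum_{v\in A}f(v\mid X)\ge\gamma f(A\mid X)$ for all $A$ and $X$. We have $\alpha_f\le\gamma_f$, and both equal 1 for submodular $f$.

A *ranking* is a subset $C_i\subseteq V$ with a total order, in which lower means cheaper. We are given rankings $C_1,\dots,C_w$ whose union is $V$. They are *disjoint* if they partition $V$.

**Definition 1** (Consistent Cost). *Write $X\trianglelefteq Y$ if, for every $i$, there is an injection from $X\cap C_i$ to $Y\cap C_i$ that maps each item to an item at least as high in ranking $i$. A cost function $c$ is consistent if $X\trianglelefteq Y$ implies $c(X)\le c(Y)$.*

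The relation $\trianglelefteq$ is transitive and contains $\subseteq$. One ranking by price or size covers linear costs and all nondecreasing symmetric functions of the prices paid. Examples are symmetric norms, volume discounts, the number of bins needed to pack $X$, and the optimal makespan of $X$ on related machines.

Disjoint rankings describe several types of items, whose costs may interact arbitrarily. Overlapping rankings describe several resources. Every monotone cost is consistent with $n$ singleton rankings.

**Definition 2** (Subset Selection with Dynamic Cost Functions). *We are given $f$, the rankings and an integer $1\le K\le n$. Pairs $(c,B)$ then arrive one by one, where $c$ is consistent and every feasible subset has at most $K$ items. The task is to solve Eq. (1) for each pair.*

One may always take $K=n$. Successive pairs need not be related.

**Definition 3** (Universal Population). *A family $P\subseteq2^V$ is $\rho$-universal if, for every $O\subseteq V$ with $|O|\le K$, some $X\in P$ satisfies $X\trianglelefteq O$ and $f(X)\ge\rho f(O)$.*

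A *size vector* is a vector $(k_1,\dots,k_w)$ of nonnegative integers with sum at most $K$. The number of size vectors is

$$N=\binom{K+w}{w}.$$

## 3 Previous Algorithms

### 3.1 Algorithms for General Costs

The generalized greedy algorithm [Zhang and Vorobeychik, 2016], POMC [Qian *et al.*, 2017] and EAMC [Bian *et al.*, 2020] use an estimate $\hat c$ with $c\le\hat c\le\psi c$. Their benchmark is a best subset $\tilde X$ subject to

$$c(\tilde X)\le B\cdot\frac{\alpha_{\hat c}\,(1+\alpha_c^2(K_B-1)(1-\kappa_c))}{\psi K_B}, \tag{3}$$

where $\kappa_c=1-\min_{v:c(v)>0}c(v\mid V\setminus v)/c(v)$ is the curvature. The right-hand side is at most $B$.

**Theorem 1.** [Bian *et al.*, 2021] *Suppose that $\hat c(v)\le B$ for all $v$ and that all marginal costs under $\hat c$ are positive. FPOMC reaches the value $(\alpha_f/2)(1-e^{-\alpha_f})f(\tilde X)$ in expected time $O(n^2K_B)$. It keeps this guarantee when $B$ decreases, and regains it in expected time $O(nK_{B'}(K_{B'}-K_B))$ when $B$ increases to $B'$.*

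The later algorithm BPODC [Liu and Qian, 2024] has the same ratio and benchmark.

### 3.2 Algorithms for Structured Costs

For submodular $f$ and linear $c$, the ratio $1-1/e$ is due to Sviridenko [2004]. It now takes $O(n^2)$ evaluations [Jiang *et al.*, 2026], or nearly linear time with a loss of $\epsilon$ [Ene and Nguyen, 2019]. These algorithms are much faster than ours in that case. For multiple knapsacks, $1-1/e-\epsilon$ was obtained by Fairstein *et al.* [2020], and deterministically by Sun *et al.* [2021]. Vombatkere and Terzi [2026] approximate the Pareto front of a submodular objective and a given cost.

The closest cost model is that of Aleman Espinosa *et al.* [2026], who place a budget on a monotone symmetric norm of the item sizes. They observe that their knapsack guarantee for additive rewards holds for any monotone symmetric function. Universal populations are also related to the portfolios of Gupta *et al.* [2023], which approximate many norm objectives over a fixed feasible region. Here the feasible region varies, and it must be respected exactly.

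### 3.3 Techniques That We Use

Guessing gains and then taking the cheapest items that deliver them is due to Chekuri and Khanna [2005] for linear objectives. Ene and Nguyen [2019] apply it to a constant number of valuable items of a submodular objective. Our blocks of growing size follow the leveled bins of Fairstein *et al.* [2020], and Sun *et al.* [2021] fill such blocks in rounds. Randomly colored tables come from Streeter *et al.* [2009]. QPOMC uses a greedy dynamic program like that of Mizrachi *et al.* [2019]. The hidden optimum in Theorem 5(b) follows Nemhauser and Wolsey [1978] and Harshaw *et al.* [2019].

## 4 The UPOMC and QPOMC Algorithms

### 4.1 The UPOMC Algorithm

UPOMC (Universal Pareto Optimization for Monotone Costs) handles disjoint rankings. Imagine an unknown subset $O$, sorted from the top within each ranking and cut into $O_\epsilon(\log N)$ blocks. We wish to replace each block by items no higher than its top item. Guessing these top items would take quasi-polynomial time. UPOMC instead guesses how much each block should gain in each of a constant number of rounds. The gains have a bounded sum, so they take only $O_\epsilon(1)$ bits per block on average.

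**Slots.** Let $R=\lceil7/\epsilon\rceil$. Cut the positive integers into consecutive intervals $I_1,I_2,\dots$. The first $R^2$ have length 1. They are followed, for $t=0,1,\dots$, by $R$ intervals of length $2^tR$, which together cover $(2^tR^2,2^{t+1}R^2]$.

For a given size vector, a *slot* is a pair $s=(i,j)$ with $\min I_j\le k_i$. It is *small* if $|I_j|=1$ and *large* otherwise. Its quota is $q_s=\lceil|I_j|/R\rceil$. Let $L$ be the number of slots. A *target vector* consists of nonnegative integers $z_{s,r}$, one for each slot $s$ and round $r\in\{1,\dots,R\}$, with sum at most $R^2L$.

**Tables.** A table $T$ has a cell $T[s,r]\subseteq C_i$ of at most $q_s$ items for each slot $s=(i,j)$ and round $r$. A *coloring* $\chi$ assigns a round to each small slot. Define

$$X_\chi(T)=\bigcup_{s\text{ large}}\ \bigcup_{r=1}^R T[s,r]\ \cup\bigcup_{s\text{ small}}T[s,\chi(s)],\qquad F(T)=\mathbb E_\chi f(X_\chi(T)),$$

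where $\chi$ is uniform. Thus slot $(i,j)$ contributes at most $|I_j|$ items to $X_\chi(T)$. We compute $F$ exactly by listing the colorings.

**Scales.** For each integer power $\Lambda$ of 2, let $V_\Lambda=\{v:\Lambda/(RK)\le f(v)\le\Lambda\}$.

**Algorithm 1** UPOMC

```
Input: f, disjoint rankings, K and ε
Output: a population P
1: Evaluate f on all single items;
2: for each scale Λ with V_Λ ≠ ∅ do
3:    Let P_Λ = {∅};
4:    for each nonzero size vector and each target vector z do
5:       Let T be the empty table and η = Λ/(R²L);
6:       for r = 1,…,R do
7:          for each slot s, in a fixed order, do FILL(T, s, r, z_{s,r}·η);
8:       Add X_χ(T) to P_Λ for every coloring χ
9: return P, consisting of ∅ and all members of all P_Λ
```

**Algorithm 2** FILL$(T,s,r,y)$: Subroutine of UPOMC, for $s=(i,j)$

```
1: while F(T) has grown by less than y during this call do
2:    Find the lowest item of C_i ∩ V_Λ whose insertion into T[s,r]
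      raises F(T) by at least y/q_s;
3:    if there is none then return, else insert it into T[s,r]
```

FILL inserts at most $q_s$ items, and none if $y=0$. Solutions are stored with their $f$ values. The appropriate notion of domination is that $X$ weakly dominates $Y$ when $X\trianglelefteq Y$ and $f(X)\ge f(Y)$. Dominated members of a subpopulation $P_\Lambda$ may be discarded without affecting any result below.

### 4.2 The QPOMC Algorithm

QPOMC, the quasi-polynomial variant, handles arbitrary rankings. Its parameters are

$$\tau=\frac\epsilon5,\quad b=\Big\lceil\frac2\tau\ln\frac{2w}{\tau^3}\Big\rceil,\quad\delta=\tau^{1/\epsilon},\quad h=\Big\lceil\frac{4b}\delta\Big\rceil,\quad J=1+\lfloor\log_{1+\tau}K\rfloor .$$

It guesses a seed and sets of *landmarks* $M_i\subseteq C_i$. An item $v\in C_i$ has *class* $j$ in ranking $i$ if exactly $j$ items of $M_i$ are at least as high as $v$. The *signature* $\sigma(v)$ is the 0/1 vector whose entry $(i,j)$ is 1 exactly when $v\in C_i$ and $v$ has class $j$ there. The algorithm keeps one solution for each sum of signatures.

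**Algorithm 3** QPOMC

```
Input: f, rankings, K and ε
Output: a population P
1: Let P = {∅};
2: for each S ⊆ V with |S| ≤ wh and each (M_1,…,M_w) with all |M_i| ≤ J do
3:    Let Q_0 = {(0, S)};
4:    for t = 1,…,K do
5:       For each (π, X) in Q_{t-1}, generate (π, X) and
         (π + σ(v), X ∪ {v}) for every v in V, including v in X;
6:       Let Q_t keep, for each π, one generated pair with the largest f value;
7:    Add the subsets in Q_K to P
8: return P
```

## 5 Theoretical Analysis

We prove that UPOMC and QPOMC return universal populations (Theorems 2 and 3), and then derive the dynamic guarantee (Theorem 4).

### 5.1 Analysis of UPOMC

Fix a nonempty $O$ with $|O|\le K$, and use the size vector $k_i=|O\cap C_i|$. Number the items of $O\cap C_i$ from the top. For $s=(i,j)$, let $O_s$ consist of those whose positions lie in $I_j$, and let $t_s$ be the highest item of $O_s$.

Fix a residue $a\in\{1,\dots,R\}$. Slot $(i,j)$ is *idle* if $j\equiv a\pmod R$, and *active* otherwise. A table is *legal* if its idle slots are empty and no active slot $s$ holds an item above $t_s$.

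**Lemma 1.** *If $T$ is legal, then $X_\chi(T)\trianglelefteq O$ for every $\chi$.*

*Proof.* Fix a ranking $i$, and build the injection slot by slot in increasing order of $j$. An item contributed by a small slot $s$ is mapped to $t_s$.

A large slot $(i,j)$ with $|I_j|=2^tR$ contributes at most $2^tR$ items. Each may be mapped to any position before $I_j$. Each earlier active slot has used at most as many positions as its interval contains. Hence the number of free positions before $I_j$ is at least the total length of the earlier idle intervals. There are $R$ idle intervals of length 1, and one of each length $R,2R,\dots,2^{t-1}R$. Their total length is $2^tR$, which suffices. □

Call an execution of FILL$(T,s,r,y)$ *good* if it raises $F$ by at least $y$ and inserts no item above $t_s$. The next lemma shows that a target which is not met in this way bounds the remaining value of $O_s$.

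**Lemma 2.** *Suppose that $T[s,r]$ is empty, $y>0$, and FILL$(T,s,r,y)$ is not good. Then there are a set $Z$ and sets $A_\chi\subseteq X_\chi(T)$ such that*

$$\mathbb E_\chi\Big[f(Z\mid A_\chi)+\sum_{o\in O_s\cap V_\Lambda}f(o\mid A_\chi\cup Z)\Big]\le(R+1)y. \tag{4}$$

*Here $T$ denotes the table before the call.*

*Proof.* Stop the call when it first finds no item or is about to insert an item above $t_s$. Let $Z$ be the set inserted so far. These insertions have raised $F$ by less than $y$. Since FILL chooses the lowest qualifying item, inserting any $o\in O_s\cap V_\Lambda$ at this moment would raise $F$ by less than $y/q_s$.

If $s$ is large, take $A_\chi=X_\chi(T)$. The first term of Eq. (4) has expectation below $y$. The sum has at most $Rq_s$ terms, each with expectation below $y/q_s$.

If $s$ is small, then $Z=\emptyset$, because one insertion would meet the target. Let $A_\chi$ be the set contributed by the other slots, which does not depend on $\chi(s)$. Inserting $o$ has an effect only when $\chi(s)=r$, so it raises $F$ by $\mathbb E_\chi f(o\mid A_\chi)/R$. The sum therefore has at most one term, whose expectation is below $Ry$. □

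**Theorem 2.** *For disjoint rankings, UPOMC returns a $(1-e^{-\alpha_f}-\epsilon)$-universal population using $nN^{O(\epsilon^{-3})}$ evaluations of $f$. Each $P_\Lambda$ has size $N^{O(\epsilon^{-3})}$. The algorithm does not need to know $\alpha_f$.*

*Proof.* Write $\alpha=\alpha_f$. If $\alpha\le\epsilon$ or $f(O)=0$, the empty set suffices, so assume otherwise. Choose the scale with $f(O)\le\Lambda<2f(O)$. Every item of $O\setminus V_\Lambda$ has value below $\Lambda/(RK)$, so

$$\sum_{o\in O\setminus V_\Lambda}f(o)\le 2f(O)/R. \tag{5}$$

Since $\sum_{o\in O}f(o)\ge\alpha f(O)>2f(O)/R$, the set $O\cap V_\Lambda$ is nonempty. The algorithm therefore considers this scale.

*Choosing the idle slots.* Let $D_a$ be the union of the sets $O_{(i,j)}$ with $j\equiv a\pmod R$. By Eq. (2),

$$\alpha\sum_{a=1}^R f(D_a\mid O\setminus D_a)\le\sum_{a=1}^Rf(D_a\mid D_1\cup\dots\cup D_{a-1})=f(O).$$

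Choose the residue $a$ with the smallest term on the left, and put $O'=(O\setminus D_a)\cap V_\Lambda$. Eqs. (2) and (5) then give

$$\alpha\,(f(O)-f(O'))\le3f(O)/R. \tag{6}$$

*Choosing the targets.* We define $z$ in the order in which the cells are filled. Idle slots get $z_{s,r}=0$. For an active slot, let $z_{s,r}$ be the largest integer that makes the call good and keeps the running sum at most $R^2L$. Zero always qualifies. The resulting table is legal.

Let $T_r$ be the table after round $r$, and let $F_r=F(T_r)$, with $F_0=0$. Then

$$F_r-F_{r-1}\ge\eta\sum\nolimits_s z_{s,r}. \tag{7}$$

If the entries of $z$ sum to $R^2L$, then $F_R\ge\Lambda\ge f(O)$, and Lemma 1 gives the required solution. Otherwise, at every active cell, the call with target $(z_{s,r}+1)\eta$ would not have been good.

*Progress in one round.* Fix $r$. For each active slot $s$, apply Lemma 2 to this hypothetical call. We obtain $Z_s$ and $A_{s,\chi}$, and $A_{s,\chi}\subseteq X_\chi(T_r)$ because tables only grow.

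Fix $\chi$ and start from $X_\chi(T_r)$. For each active slot in turn, add $Z_s$ and then the items of $O_s\cap V_\Lambda$ one at a time. The final set contains $O'$. Applying Eq. (2) to every addition gives

$$\alpha\big(f(O')-f(X_\chi(T_r))\big)\le\sum_{s\text{ active}}\Big[f(Z_s\mid A_{s,\chi})+\sum_{o\in O_s\cap V_\Lambda}f(o\mid A_{s,\chi}\cup Z_s)\Big].$$

Taking expectations and using Eqs. (4) and (7), we obtain

$$\alpha\,(f(O')-F_r)\le(R+1)(F_r-F_{r-1}+L\eta).$$

With $u=\alpha/(R+1)$, this reads $(1+u)(f(O')-F_r)\le f(O')-F_{r-1}+L\eta$. Hence

$$F_R\ge\theta f(O')-RL\eta,\qquad\text{where }\theta=1-(1+u)^{-R}.$$

We have $RL\eta=\Lambda/R\le2f(O)/R$ and $\theta\le Ru\le\alpha$. Also $\ln(1+u)\ge u/(1+u)\ge\alpha/(R+2)$, so $\theta\ge1-e^{-\alpha}-2/R$. Together with Eq. (6), these give

$$F_R\ge\theta f(O)-5f(O)/R\ge(1-e^{-\alpha}-7/R)f(O).$$

Some coloring has $f(X_\chi(T_R))\ge F_R$. This solution lies in $P_\Lambda$, and $X_\chi(T_R)\trianglelefteq O$ by Lemma 1.

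*Running time.* Consider any size vector. By concavity of the logarithm, the number of small slots of ranking $i$ satisfies

$$\min\{k_i,R^2\}\le\frac{R^2}{2\log R}\log(k_i+1).$$

The number of large slots is at most $R\log(k_i+1)$, which obeys the same bound because $R\ge4$. Moreover $\prod_i(k_i+1)\le N$, since every nonnegative integer vector below a size vector is a size vector. Thus $L\log R\le R^2\log N$, and there are at most $R^L\le N^{R^2}$ colorings. The number of target vectors is

$$\binom{R^2L+RL}{RL}\le(e(R+1))^{RL}\le R^{2RL}\le N^{2R^3}.$$

This proves the bound on $|P_\Lambda|$.

A table has $RL\le RK$ cells. Filling a cell takes at most $q_s\le K$ scans of $V_\Lambda$, and each value of $F$ takes at most $N^{R^2}$ evaluations. Every item lies in at most $1+\log(RK)$ sets $V_\Lambda$. As $K<N$, the total is $nN^{O(R^3)}$. □

### 5.2 Analysis of QPOMC

Eq. (2) fails with $\gamma_f$ in place of $\alpha_f$, so we need another way to free some positions of $O$.

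**Lemma 3.** *Let $H\subseteq O$, and let $D$ contain each item of $H$ independently with probability $p\in(0,1]$. Then $\mathbb E[f(O)-f(O\setminus D)]\le p^{\gamma_f}f(O)$.*

*Proof.* Denote the expectation by $\varphi(p)$. Differentiating with respect to the probability of each item gives

$$p\,\varphi'(p)=\mathbb E\sum_{o\in D}f(o\mid O\setminus D)\ge\gamma_f\,\varphi(p).$$

Hence $\varphi(p)/p^{\gamma_f}$ is nondecreasing, and $\varphi(1)\le f(O)$. □

**Theorem 3.** *For arbitrary rankings, QPOMC returns a $(1-e^{-\gamma_f}-\epsilon)$-universal population. For fixed $w$ and $\epsilon$, it uses $n^{O(\log 2K)}$ evaluations of $f$.*

*Proof.* There are at most $(n+1)^{w(h+J)}$ guesses, and $|Q_t|\le(K+1)^{w(J+1)}$. This gives the running time. Now fix $O$ with $|O|\le K$. We may assume that $\gamma=\gamma_f>\epsilon$.

*Choosing the seed.* Let $H_i$ be the $h$ highest items of $O\cap C_i$, or all of them if there are fewer. Let $H=\bigcup_iH_i$, and sample $D\subseteq H$ with $p=\delta$. By Lemma 3, the expected loss is at most $\delta^\gamma f(O)\le\tau f(O)$.

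Since $\delta h\ge4b$, the Chernoff bound shows that, with probability at least $1-we^{-b}\ge1/2$, every $H_i$ of size $h$ contains at least $b$ items of $D$. We can therefore fix such a $D$ whose loss is at most $2\tau f(O)$. Put

$$S=H\setminus D,\qquad U=O\setminus H,\qquad O'=S\cup U .$$

Then $f(O')\ge(1-2\tau)f(O)$.

*Choosing the landmarks.* Let $p_1=1$ and $p_{j+1}=\lceil(1+\tau)p_j\rceil$. For each ranking $i$, list $U\cap C_i$ from the top as $u_1,u_2,\dots$, and let $M_i$ consist of those $u_{p_j}$ that exist. Then $|M_i|\le J$. Item $u_p$ has class $j$ when $p_j\le p<p_{j+1}$, and no item of class $j\ge1$ is above $u_{p_j}$. Consider the run with this seed and these landmarks.

*A random walk through the population.* Make $K$ independent draws. Each draw returns each item of $U$ with probability $(1-2\tau)/K$, and returns nothing with the remaining probability. Let $\pi_t$ be the sum of the signatures of the items drawn in the first $t$ steps. By induction, $Q_t$ contains a pair $(\pi_t,X_t)$ with $X_t\supseteq S$.

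Let $g_t=\max\{f(O')-f(X_t),0\}$. Line 6 ensures that $g_{t+1}\le g_t$. If draw $t+1$ returns $u$, it ensures that $g_{t+1}\le g_t-\min\{g_t,f(u\mid X_t)\}$. The definition of $\gamma$ gives $\sum_{u\in U}\min\{g_t,f(u\mid X_t)\}\ge\gamma g_t$. Therefore

$$\mathbb E[g_K]\le\Big(1-\frac{\gamma(1-2\tau)}K\Big)^Kf(O')\le(e^{-\gamma}+2\tau)f(O'). \tag{8}$$

*Feasibility.* For the $j$-th landmark of ranking $i$, let $Y_{i,j}$ count the draws that lie in $C_i$ and have class at most $j$. Call the walk *safe* if $Y_{i,j}\le p_j+b$ for all landmarks.

The variable $Y_{i,j}$ is binomial, with mean at most $(1-2\tau)(p_{j+1}-1)\le(1-\tau)p_j$. Markov's inequality applied to $(1+\tau)^{Y_{i,j}}$ gives

$$\Pr[Y_{i,j}>p_j+b]\le e^{\tau(1-\tau)p_j-(\tau-\tau^2/2)(p_j+b)}\le e^{-\tau^2p_j/2-\tau b/2}.$$

Summing over the landmarks, the walk is unsafe with probability at most $(2w/\tau^2)e^{-\tau b/2}\le\tau$.

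A safe walk has $X_K\trianglelefteq O$. Indeed, $X_K$ is obtained from $S$ by adding a sequence of items whose signatures sum to $\pi_K$. In each ranking, the added items thus have the same class counts as the draws. Fix a ranking $i$ and map $S\cap C_i$ to itself. If $U\cap C_i=\emptyset$, no added item lies in $C_i$. Otherwise $|H_i|=h$, so at least $b$ items of $D$ lie above $u_1$. An added item of class $j$ may be mapped to any of these or to any of $u_1,\dots,u_{p_j}$. Safety lets us assign distinct images in increasing order of class.

Finally, Eq. (8) gives

$$\mathbb E\big[(f(O')-g_K)\mathbf 1_{\text{safe}}\big]\ge(1-e^{-\gamma}-3\tau)f(O').$$

Hence some safe walk has $f(X_K)\ge(1-e^{-\gamma}-5\tau)f(O)$. □

### 5.3 Adapting to Changes

**Theorem 4.** *For the problem in Definition 2, run UPOMC (for disjoint rankings) or QPOMC once. For every later pair $(c,B)$, the population contains a feasible solution with ratio $1-e^{-\alpha_f}-\epsilon$ or $1-e^{-\gamma_f}-\epsilon$, respectively. Finding it takes no evaluation of $f$. For UPOMC, it takes $O(w\log n)+N^{O(\epsilon^{-3})}$ evaluations of $c$.*

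*Proof.* Apply universality to an optimal solution $O$. Since $X\trianglelefteq O$ implies $c(X)\le B$, the best feasible member of $P$ has the stated ratio.

For UPOMC, a binary search in each ranking identifies the feasible single items. Let $\phi$ be the largest of their stored values, or 0 if there is none. Unless the empty set suffices, the proof of Theorem 2 finds the solution in a subpopulation $P_\Lambda$ with $f(O)\le\Lambda$ and $O\cap V_\Lambda\ne\emptyset$. These conditions imply $0<\phi\le\Lambda\le RK\phi$. Thus only $1+\log(RK)$ subpopulations need to be examined. □

The population does not depend on the costs, so the changes may be chosen by an adversary who knows it. If only an estimate with $c\le\hat c\le\psi c$ is available, the best $X\in P$ with $\hat c(X)\le B$ competes with the optimum for budget $B/\psi$.

Two corollaries cover costs that are not consistent or are hard to evaluate. The first concerns the setting of Theorem 1.

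**Corollary 1.** *Let $c$ be any monotone cost, and let $\alpha_{\hat c}>0$. Run UPOMC with the single ranking by $\hat c(v)$. For every $B$ with $1\le K_B\le K$, some $X\in P$ has $\hat c(X)\le B$ and $f(X)\ge(1-e^{-\alpha_f}-\epsilon)f(\tilde X)$.*

*Proof.* Let $\beta=\alpha_c^2(1-\kappa_c)\in[0,1]$. For $v\notin Y$, we have $c(v\mid Y)\ge\alpha_c\,c(v\mid V\setminus v)\ge\beta c(v)$. Building $\tilde X$ with its most expensive item first gives

$$c(\tilde X)\ge\Big(\frac{1-\beta}{K_B}+\beta\Big)\sum_{v\in\tilde X}c(v).$$

By Eq. (3), $\sum_{v\in\tilde X}\hat c(v)\le\alpha_{\hat c}B$. Every $X\trianglelefteq\tilde X$ therefore satisfies $\alpha_{\hat c}\hat c(X)\le\sum_{v\in X}\hat c(v)\le\alpha_{\hat c}B$. Now apply Theorem 2. □

**Corollary 2.** *Let $c$ be consistent with a fixed number of disjoint rankings. A polynomial-time $(1-\xi)$-approximation of Eq. (1) for nonnegative linear objectives yields a polynomial-time $(1-e^{-\alpha_f}-\epsilon-\xi)$-approximation for monotone objectives, for every fixed $\epsilon$.*

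*Proof.* For each $X\in P$, order its items and let $\ell(v)$ be the marginal gain of $v$ over its predecessors. Set $\ell=0$ outside $X$. Run the linear algorithm on $\ell$, and intersect its output with $X$ to obtain a feasible set $S$. Return the best such set.

If $X$ is feasible, then $\ell(X\setminus S)\le\xi f(X)$, and Eq. (2) gives $\alpha_f(f(X)-f(S))\le\xi f(X)$. Apply this to the solution from Theorem 4, using $1-e^{-\alpha_f}\le\alpha_f$. □

With the approximation scheme of Chekuri and Khanna [2005] for linear multiple knapsack, this recovers the ratios of Fairstein *et al.* [2020] and Sun *et al.* [2021], and extends them to non-submodular objectives.

## 6 Lower Bounds

The bounds in this section concern one static pair $(c,B)$. They apply to randomized algorithms that know the rankings and succeed with probability at least $1/2$. We take $K=n$. The following lemma hides a subset inside a consistent cost function.

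**Lemma 4.** *Let $f_0$ be a fixed objective, let $B\ge0$, and let $(O,f)$ be random. Suppose that every fixed $X$ satisfies*

- *$\Pr[f(X)\ne f_0(X)]\le p$, and*
- *$\Pr[X\trianglelefteq O]\le p$ if $f_0(X)>B$.*

*Then there is a consistent cost $c$, depending on $O$, with $c(O)\le B$ and the following property. An algorithm making $Q$ evaluations outputs a set with $c(X)\le B<f(X)$ with probability at most $2(Q+1)p$.*

*Proof.* Let $c_0(X)=\max_{Y\trianglelefteq X}f_0(Y)$. Set $c(X)=\min\{c_0(X),B\}$ if $X\trianglelefteq O$, and $c(X)=c_0(X)$ otherwise. Both functions are consistent, by transitivity of $\trianglelefteq$.

Fix $X$ and a set $Y$ attaining $c_0(X)$. If $c(X)\neq c_0(X)$, then $f_0(Y)>B$ and $Y\trianglelefteq O$. This has probability at most $p$.

Fix the random bits of the algorithm and run it on $(f_0,c_0)$. With probability at least $1-2(Q+1)p$, the pairs $(f,c)$ and $(f_0,c_0)$ agree on all its queries and on its output $X$. In that case it also outputs $X$ on $(f,c)$, and $f(X)=f_0(X)\le c_0(X)=c(X)$. □

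Thus, if $B<\rho f(O)$ always holds, ratio $\rho$ requires $Q\ge1/(4p)-1$. If moreover $f=f_0$, a union bound shows that every $\rho$-universal population has at least $1/p$ members, however it is computed.

**Theorem 5.** *Consider $w$ disjoint rankings, with $K/w$ sufficiently large in terms of the constants below.*

*(a) For every constant $\rho\in(0,1)$, ratio $\rho$ requires $N^{\Omega_\rho(1)}$ evaluations, even for linear $f$. The same bound holds for the size of a $\rho$-universal population.*

*(b) For $0<\alpha\le1$ and $\epsilon\le\alpha/72$, ratio $1-e^{-\alpha}-\epsilon$ on objectives with $\alpha_f\ge\alpha$ requires $N^{\Omega(\alpha/\epsilon)}$ evaluations.*

*Proof.* The construction has a real parameter $\lambda>1$ and integer parameters $d\ge2$, $D\ge1$ and $a_0\ge1/(\lambda-1)$. Let $T=\lceil\ln(K/w)/(4d\ln\lambda)\rceil$ and $a_{j+1}=\lceil\lambda a_j\rceil$. Note that $a_{j+1}\le\lambda^2a_j$.

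Each ranking consists, from the top, of groups $j=0,\dots,dT-1$. Group $j$ has $a_j$ bundles of $D$ items, and each of these items has weight $\ell(v)=1/a_j$. For fixed parameters there are $O(w\sqrt{K/w})$ items, which is at most $K$. Add items of weight zero at the bottom so that $n=K$.

Split each ranking into $T$ runs of $d$ consecutive groups. Choose one group from each run, and one item from each bundle of each chosen group, all uniformly and independently. These items form $O$. Let $m=wT=\ell(O)$. Since $\ln N\le2w\ln(K/w)$ for $K/w\ge4$,

$$m\ge\ln N/(8d\ln\lambda). \tag{9}$$

Put $\beta=\frac1\lambda+(1-\frac1\lambda)\frac3{2d}$ and $p=e^{-m/(12d)}$. We claim that

$$\Pr[X\trianglelefteq O]\le p\qquad\text{whenever }\ell(X)>\beta m. \tag{10}$$

We may assume that $\ell(X)\le m$, since otherwise $X\trianglelefteq O$ is impossible. For a group $G$, let $x_G=\min\{1,\ell(X\cap G)\}$, and let $W$ be the sum of $x_G$ over the chosen groups.

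Suppose that $X\trianglelefteq O$, and consider a chosen group $G$. At most a fraction $x_G$ of $O\cap G$ are images of items of $G$. Any other preimage is lighter than its image by a factor of at least $\lambda$. Thus $\ell(X)\le W+(m-W)/\lambda$, which forces $W>3m/(2d)$. But $W$ is a sum of independent $[0,1]$ variables with mean at most $m/d$. The Chernoff bound gives Eq. (10).

(a) Take $\lambda=d=\lceil3/\rho\rceil$, $a_0=D=1$, $f=f_0=\ell$ and $B=\beta m$. Then $\beta<\rho$. Lemma 4 and Eq. (9) give the result.

(b) Take $d=2$ and $1/\lambda=1-36\epsilon/\alpha$. Then $\beta=1-9\epsilon/\alpha$ and $\ln\lambda\le72\epsilon/\alpha$. Let $t_0=\ln(1/\epsilon)/\alpha$, $a_0=\lceil1/\epsilon\rceil$ and $D=\lceil2(t_0+1)/\epsilon\rceil$.

Let $g(t)=\max\{e^{-\alpha t}-\epsilon,0\}$, which is convex and vanishes for $t\ge t_0$. With $x=\ell(X\setminus O)/m$ and $y=\ell(X\cap O)/m\in[0,1]$, define

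$$f_0(X)=g(0)-g(x+y),\qquad f(X)=g(0)-g(x+\min\{y,\epsilon\})\,(1-\max\{y-\epsilon,0\}).$$

The function $f_0$ does not depend on $O$.

The right derivative of $f$ in $x$ is nonnegative and nonincreasing in both variables. The right derivative in $y$ equals $-g'(x+y)$ for $y<\epsilon$, and $g(x+\epsilon)$ for $y\ge\epsilon$. Both expressions are nonnegative and nonincreasing, and $-g'\ge\alpha g$. Hence each derivative at a point is at least $\alpha$ times its value at any larger point. Integration shows that $f$ is monotone and $\alpha_f\ge\alpha$.

We have $f(X)=f_0(X)$ if $y\le\epsilon$ or $\ell(X)\ge(t_0+1)m$. Fix $X$ with $\ell(X)<(t_0+1)m$, and condition on the chosen groups. Then $a_0\ell(X\cap O)$ is a sum of independent $[0,1]$ variables, one for each bundle, with mean at most $a_0\ell(X)/D\le a_0m\epsilon/2$. By the Chernoff bound, $\Pr[y>\epsilon]\le e^{-a_0m\epsilon/6}\le p$.

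Let $B=g(0)-g(\beta)$. Then $f_0(X)>B$ implies $\ell(X)>\beta m$, so Lemma 4 applies. Finally, $f(O)\ge1-2\epsilon$, and

$$B\le1-e^{-\alpha+9\epsilon}<1-e^{-\alpha}-3\epsilon\le(1-e^{-\alpha}-\epsilon)f(O).$$

By Eq. (9), $1/p=N^{\Omega(\alpha/\epsilon)}$. □

Letting $\epsilon$ tend to zero in part (b) shows that no polynomial algorithm attains $1-e^{-\alpha}$, even with one ranking. For $\alpha=1$, this differs from linear costs, where $1-1/e$ is attainable exactly.

**Theorem 6.** *Fix $\rho\in(0,1)$. For infinitely many $n$, ratio $\rho$ requires $n^{\Omega(\log n)}$ evaluations, and a $\rho$-universal population requires $n^{\Omega(\log n)}$ members, in each of the following settings:*

*(a) two overlapping rankings and a linear objective;*

*(b) one ranking and an objective with $\gamma_f\ge1-O(n^{-1/5})$.*

*Proof.* Let $\lambda=\lceil7/\rho\rceil$, let $T$ be a large integer, and put $d=\lambda^T$. *Level* $t$ consists of groups $G_{t,1},\dots,G_{t,d}$. Each has $d^2\lambda^t$ items of weight $\ell(v)=1/(d^2\lambda^t)$, and so has total weight 1. We use $T$ or $2T$ levels, so $d\le n\le2d^5$. In every ranking, earlier levels lie above later ones. Choose $j_1,\dots,j_T\in\{1,\dots,d\}$ uniformly and independently.

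In each setting we define a fixed $f$ and a random $O$ with $f(O)\ge T$. We also define numbers $z_{t,j}\in[0,1]$, depending only on $X$, such that $X\trianglelefteq O$ implies

$$\sum_{t,j}z_{t,j}\le T\qquad\text{and}\qquad f(X)\le\sum_{t=1}^Tz_{t,j_t}+\frac{5T}\lambda. \tag{11}$$

(a) Use $T$ levels. Within each level, groups with larger $j$ are higher in the first ranking and lower in the second. Let $f=\ell$, $O=\bigcup_tG_{t,j_t}$ and $z_{t,j}=\ell(X\cap G_{t,j})$.

Suppose that $X\trianglelefteq O$. Then $\ell(X)\le\ell(O)=T$. The first injection must map every item of $X\cap G_{t,j}$ with $j>j_t$ to an earlier level, where items are at least $\lambda$ times heavier. These items therefore weigh at most $T/\lambda$ in total. The second injection gives the same bound for $j<j_t$. This proves Eq. (11).

(b) Use $2T$ levels. Groups with larger $j$ are higher within odd levels and lower within even levels. Let $O=\bigcup_t(G_{2t-1,j_t}\cup G_{2t,j_t})$. With $\zeta=1/(\lambda d)$, define a smoothed minimum

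$$\Phi(x,y)=\frac{x+y}\lambda+\frac{x+y+\zeta-\sqrt{(x-y)^2+\zeta^2}}2 .$$

Let $x_{t,j}=\ell(X\cap G_{2t-1,j})$ and $y_{t,j}=\ell(X\cap G_{2t,j})$, and set

$$f(X)=\sum_{t,j}\Phi(x_{t,j},y_{t,j}),\qquad z_{t,j}=\min\{x_{t,j},y_{t,j}\}.$$

The function $\Phi$ is concave and vanishes at the origin. Its first partial derivatives are at least $1/\lambda$, and its second derivative in either variable is at least $-1/(2\zeta)$. In particular, $f$ is monotone.

For $v\notin X$, let $\partial_v$ be the partial derivative at $X$ in the variable of the group containing $v$. Concavity gives $f(A\mid X)\le\sum_{v\in A\setminus X}\ell(v)\partial_v$. Since $\ell(v)\le d^{-2}$ and $\partial_v\ge1/\lambda$, Taylor's theorem gives

$$f(v\mid X)\ge\ell(v)\Big(\partial_v-\frac{\ell(v)}{4\zeta}\Big)\ge\Big(1-\frac{\lambda^2}{4d}\Big)\ell(v)\partial_v .$$

Thus $\gamma_f\ge1-\lambda^2/(4d)\ge1-O(n^{-1/5})$.

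Next,

$$\min\{x,y\}\le\Phi(x,y)\le\min\{x,y\}+(x+y)/\lambda+\zeta/2,$$

so $f(O)\ge T$. Suppose that $X\trianglelefteq O$. Then $\ell(X)\le2T$, which gives $\sum z_{t,j}\le T$ and $f(X)\le\sum z_{t,j}+3T/\lambda$.

For $j>j_t$, the items of $X\cap G_{2t-1,j}$ must be mapped to earlier levels. For $j<j_t$, the same holds for $X\cap G_{2t,j}$. Hence $\sum_t\sum_{j\ne j_t}z_{t,j}\le\ell(O)/\lambda=2T/\lambda$. This proves Eq. (11).

In both settings, take $f_0=f$ and $B=6T/\lambda<\rho f(O)$. Fix $X$ with $f(X)>B$. If $\sum z_{t,j}>T$, then $X\trianglelefteq O$ is impossible. Otherwise $W=\sum_tz_{t,j_t}$ is a sum of independent $[0,1]$ variables with mean at most $T/d$. By Eq. (11) and the Chernoff bound,

$$\Pr[X\trianglelefteq O]\le\Pr[W>T/\lambda]\le(e\lambda/d)^{T/\lambda}=n^{-\Omega(\log n)}.$$

Lemma 4 and the remark after it complete the proof. □

## 7 Conclusion

Knowing the order of the items is enough to prepare for every budget and every consistent cost function. For a fixed number of disjoint rankings, UPOMC builds a polynomial population with the optimal ratio $1-e^{-\alpha_f}-\epsilon$. With overlapping rankings, or with $\gamma_f$ in place of $\alpha_f$, quasi-polynomial time is necessary and sufficient.

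The exponents are too large for direct use in practice. For fixed $\alpha_f$, the best exponent of $N$ lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^3)$, and we leave its order open. Routing costs in general metrics may need many rankings, so they also call for other ideas.
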